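\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{defin}[theorem]{Definition}
\newtheorem{criterion}{Criterion}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{Task Embedded Coordinate Update Revisited:\\ A Short Convergence Proof for Multivariate Non-convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the convergence theorem of Wang, Liu, Ma and Song for TECU, an inexact coordinate descent scheme for non-convex problems with coupled objectives.
Two observations carry the argument.
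First, a whole sweep of TECU exactly minimizes a smooth perturbation of the objective, whichever updates are combined.
Second, near a cluster point, the length of each step is bounded by the integral of one fixed integrable function over the energy levels just crossed.
The proof applies the Kurdyka-{\L}ojasiewicz property to the original objective at a single point, and it invokes no other convergence theorem.
We also make explicit the conventions on which the original theorem rests.
\end{abstract}

\section{Introduction}
Many models in learning and vision, including dictionary learning and image decomposition, couple two unknowns through a smooth term and regularize each of them separately:
\begin{equation}\label{eq:problem}
\min_{\z=(\x,\y)}\Psi(\z):=f(\x)+g(\y)+H(\x,\y).
\end{equation}
Coordinate descent treats the two unknowns in turn.
The task embedded coordinate update (TECU) of Wang, Liu, Ma and Song \cite{TECU} lets each univariate sub-problem be handled by a solver suited to the task, with an error bounded by the length of the \emph{previous} step.
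Their main result \cite[Theorem 3]{TECU} is that, for a coercive Kurdyka-{\L}ojasiewicz (K{\L}) objective, the iterates form a Cauchy sequence whose limit is a critical point.

Because the error lags by one step, $\Psi$ may increase along the iterates.
The proof in \cite{TECU} therefore passes to an auxiliary function $\Phi(\z,\w)$ of twice as many variables.
It computes subgradients of $\Phi$ for five combinations of updates and makes the K{\L} inequality for $\Phi$ uniform over the set of cluster points.
It then derives a recursion among three consecutive step lengths and sums it by absorption.
This route also needs $\Phi$ to be a K{\L} function, which is used there without proof: the hypothesis concerns only $\Psi$.

We show that all of these steps can be removed. The contributions are the following.
\begin{enumerate}
\item We write a full sweep as one exact minimization of $\Psi$ plus a smooth function.
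A single gradient bound for that function covers every combination of updates.
It yields the subgradient estimate, the value of $\Psi$ at a cluster point and the criticality of that point.

\item We bound each step directly by an integral over a range of energy levels.
Each level is used at most twice, so finite length follows by addition.
No function of doubled variables, transfer of the K{\L} property, uniformization or recursion on step lengths is needed.

\item We clarify the scope of the theorem.
The analysis in \cite{TECU} treats an embedded update as a minimizer of a tilted sub-problem, and so does ours.
We give conditions under which the implemented update is such a minimizer, and show that the theorem is false if mere stationarity is required.
\end{enumerate}

\subsection{Related Work}
The standard K{\L} analysis combines sufficient descent, a subgradient bound and a continuity condition \cite{ABRS,ABS,BST}; the uniformization lemma is from \cite{BST}.
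It applies directly to the predecessor of TECU \cite{IPAD}, whose error is bounded by the current step.
Describing different block updates by surrogate functions is also standard \cite{RHL}.
Adding a squared step to the objective to restore descent is familiar from inertial methods \cite{iPiano,iPALM}.
Up to its coefficients, our energy is the one used in \cite{TECU}, and we claim no novelty for its descent.

The shortest complete route that we can assemble from later literature has three stages.
One verifies the three standard conditions for $\Phi$.
One transfers the K{\L} property from $\Psi$ to $\Phi$, using a linear change of variables and the rule for separable sums of Xu, Li and Pong \cite[Proposition 2.1]{XLP}.
One then applies the abstract theorem of Ochs \cite[Theorem 10]{Ochs}, whose proof contains the uniformization and the recursion.
Our argument needs neither of these two results.

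Several of our ingredients have close relatives.
Bounding a step by an integral over function values goes back to {\L}ojasiewicz's length estimate and its discrete form in \cite{AMA}.
Our integrand combines the desingularizing function at half its argument with a square root.
The same combination occurs in the transfer result of Josz, Lai and Li for the momentum method \cite{JLL}; see \cite{LP} for K{\L} exponents.
Here it is used directly along the sequence.
Pairing a scalar merit sequence with the K{\L} inequality of the objective itself occurs in analyses of nonmonotone line searches \cite{QTPQ,KanzowLehmann,LMS}, and in \cite{XLP} for weakly convex functions and errors with prescribed decay.
Finally, our supplementary treatment of non-concave desingularizing functions uses the link between the K{\L} inequality and distances to sublevel sets \cite{BDLM,LT}.

\subsection{Preliminaries}
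The variables lie in finite-dimensional Euclidean spaces, and the assumptions are those of \cite{TECU}:
(1) $f$ and $g$ are proper and lower semi-continuous;
(2) $H$ is $C^1$, with $\nabla H$ Lipschitz on bounded sets;
(3) $\Psi$ is bounded below and $\Psi(\z)\to\infty$ as $\|\z\|\to\infty$;
(4) $\Psi$ is a K{\L} function (Definition \ref{def:KL}).

We write $\partial$ for the limiting subdifferential, and call $\z$ critical if $0\in\partial\Psi(\z)$.
The convergence proof needs only one fact about $\partial$, which is immediate from the definition of a Fr\'echet subgradient.
This is \emph{Fermat's rule}: if $\Psi(\z)$ is finite, $R$ is $C^1$ near $\z$, and $\z$ is a local minimizer of $\Psi+R$, then $-\nabla R(\z)\in\partial\Psi(\z)$.

\section{Task Embedded Coordinate Update}
Iteration $t\ge1$ updates first $\x$ and then $\y$.
To treat both blocks at once, let $(\bu,h,H_u^t)$ stand for either $(\x,f,H(\cdot,\y^{t-1}))$ or $(\y,g,H(\x^t,\cdot))$, and write $\Delta\bu^t=\bu^t-\bu^{t-1}$.

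\subsection{Task Embedded Strategies}
The supplementary material of \cite{TECU} lists three rules for each block. All three have the form
\begin{equation}\label{eq:update}
\bu^t\in\arg\min_{\bu}\ h(\bu)+Q_u^t(\bu),
\end{equation}
with $Q_u^t$ as in Table \ref{tab:rules}.
We have chosen the additive constants so that $Q_u^t(\bu^{t-1})=H_u^t(\bu^{t-1})$.

\begin{table}[ht]
\centering
\caption{The three update rules.}\label{tab:rules}
\medskip
\renewcommand\arraystretch{1.4}
\begin{tabular}{ll}
\toprule
Rule & $Q_u^t(\bu)$\\
\midrule
Proximal & $H_u^t(\bu)+\frac{\zeta_u^t}{2}\|\bu-\bu^{t-1}\|^2$\\
Prox-linear & $H_u^t(\bu^{t-1})+\langle\nabla H_u^t(\bu^{t-1}),\bu-\bu^{t-1}\rangle+\frac{\gamma_u^t}{2}\|\bu-\bu^{t-1}\|^2$\\
Embedded & $H_u^t(\bu)+\frac{\eta_u}{2}\|\bu-\bu^{t-1}\|^2-\langle\e_u^t,\bu-\bu^{t-1}\rangle$\\
\bottomrule
\end{tabular}
\end{table}

As in the analysis of \cite{TECU}, each block keeps one rule throughout; we allow all nine combinations.
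For the prox-linear rule, $L_u^t$ denotes a Lipschitz constant of $\nabla H_u^t$.
The parameters $\zeta_u^t,\gamma_u^t$ are bounded above, and $\zeta_u^t$, $\gamma_u^t-L_u^t$ are bounded below by a positive number.
These bounds are implicit in \cite{TECU}, whose constants $a$ and $b$ are a minimum and a maximum over $t$.

\subsection{Error Control and Estimation}
The vector $\e_u^t$ is the error left by the embedded solver. It is controlled as follows.

\begin{criterion}[\cite{TECU}]\label{crit}
For an embedded block, $\|\e_u^t\|\le C_u\|\Delta\bu^{t-1}\|$ for $t\ge2$, where $0<2C_u<\eta_u$.
\end{criterion}

For the other two rules we set $\e_u^t=0$ and $C_u=0$.
A sequence is \emph{generated by TECU} if it satisfies \eqref{eq:update} and Criterion \ref{crit}, with the conventions above.

In the implementation of \cite{TECU}, the embedded solver proposes a point $\bv$.
With $\mathcal P(\bu)=(1-\eta_u)\bu-\nabla H_u^t(\bu)$, one computes
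\begin{equation}\label{eq:impl}
\bu^t\in\arg\min_{\bu}\ h(\bu)+\tfrac12\|\bu-\eta_u\bu^{t-1}-\mathcal P(\bv)\|^2,\qquad
\e_u^t=\mathcal P(\bv)-\mathcal P(\bu^t),
\end{equation}
and accepts the result once Criterion \ref{crit} holds.
This makes $\bu^t$ a stationary point of $h+Q_u^t$, which \cite{TECU} identifies with the minimizer in \eqref{eq:update}.
In general that identification is a hypothesis, and an example in our supplementary material shows that convergence can fail without it.
It is automatic in the following two cases, which are not needed for the convergence proof.\footnote{All proofs are given in the supplementary material below.}

\begin{prop}\label{prop:impl}
The pair in \eqref{eq:impl} satisfies \eqref{eq:update} for the embedded rule if either
(i) $h+H_u^t+\frac{\eta_u}{2}\|\cdot\|^2$ is convex, or
(ii) $H_u^t+\frac{\eta_u-1}{2}\|\cdot\|^2$ is convex.
\end{prop}

\section{Theoretical Analyses}
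We follow the iterates through two scalar sequences, the step length and the energy:
\[
d_t=\|\z^t-\z^{t-1}\|,\qquad
E_t=\Psi(\z^t)+\tfrac{C_x}{2}\|\Delta\x^t\|^2+\tfrac{C_y}{2}\|\Delta\y^t\|^2\qquad(t\ge1).
\]
The next proposition contains everything that we use about the algorithm.

\begin{prop}\label{prop:main}
Let $\{\z^t\}$ be generated by TECU.
Its closure lies in a bounded open convex set $B$, and there are constants $a,b>0$ and $C^1$ functions $R^t$ such that, for $t\ge2$,
\begin{subequations}
\begin{gather}
E_{t-1}-E_t\ge a\,d_t^2,\label{eq:descent}\\
\z^t\in\arg\min\,(\Psi+R^t),\qquad
\|\nabla R^t(\z)\|\le b\,(\|\z-\z^t\|+d_t+d_{t-1})\quad\text{for }\z\in B.\label{eq:sweep}
\end{gather}
\end{subequations}
\end{prop}

From it we obtain the main theorem of \cite{TECU}.

\begin{theorem}\label{thm:main}
Every sequence generated by TECU satisfies $\sum_t d_t<\infty$.
It is therefore a Cauchy sequence, and its limit is a critical point of $\Psi$.
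\end{theorem}

The difficulty is that $E_t$ decreases, while the K{\L} inequality concerns $\Psi(\z^t)$, which may even lie below its limit.
However, the gap between the two is at most a constant times the energy lost in the last two steps.
If that loss is a small fraction of the remaining energy, then $\Psi(\z^t)$ is comparable to the energy and the K{\L} inequality applies.
If it is a large fraction, the decrease of the square root of the remaining energy already bounds the step.

\section{TECU for Realistic Tasks}
Both models in \cite{TECU} are semialgebraic, hence K{\L} \cite{ABRS}.
In low-light image enhancement, the domain is compact and both sub-problems are convex.
By Proposition \ref{prop:impl}(i), Theorem \ref{thm:main} covers the implemented method, whatever network proposes $\bv$, provided that Criterion \ref{crit} is enforced.
In $\ell_0$-regularized dictionary learning, $H$ is convex in each block, so Proposition \ref{prop:impl}(ii) applies when $\eta_u\ge1$.
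That objective need not be coercive, since two equal atoms can carry large opposite coefficients.
The proof of Theorem \ref{thm:main} uses growth at infinity only to bound the iterates, so it still covers every bounded run.

\section{Conclusion}
The convergence of TECU follows from a decreasing scalar energy and from the fact that each sweep minimizes a smooth perturbation of the objective.
Given these, one integral estimate at one cluster point proves finite length for all combinations of updates.

\newpage
\section{\LARGE Supplementary Material}
This part contains, in order:
\begin{enumerate}
\item the definition of the K{\L} property;
\item the proof of Proposition \ref{prop:impl};
\item the complete convergence proof, that is, the proofs of Proposition \ref{prop:main} and Theorem \ref{thm:main};
\item further results on the hypotheses, on which the convergence proof does not depend.
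\end{enumerate}

\section{Kurdyka-{\L}ojasiewicz Property/Function}
\begin{defin}[\cite{ABRS,BST}]\label{def:KL}
$\Psi$ has the K{\L} property at $\z^*$ if there are $\mu>0$, an open ball $U$ centered at $\z^*$, and a continuous concave function $\phi:[0,\mu)\to\mathbb R_+$ with $\phi(0)=0$, of class $C^1$ with $\phi'>0$ on $(0,\mu)$, such that
\[
\phi'\big(\Psi(\z)-\Psi(\z^*)\big)\,\dist(0,\partial\Psi(\z))\ge1
\quad\text{whenever }\z\in U\text{ and }0<\Psi(\z)-\Psi(\z^*)<\mu .
\]
It is a K{\L} function if this holds at every $\z^*$ with $\partial\Psi(\z^*)\ne\emptyset$.
\end{defin}

The definition printed in \cite{TECU} omits the word ``concave'', although the proof there uses concavity.
In the last section we prove Theorem \ref{thm:main} without concavity as well, so the theorem holds under either reading.

\section{Detailed Proof of Proposition \ref{prop:impl}}
\begin{proof}
By the definition of $\e_u^t$, we have $\eta_u\bu^{t-1}+\mathcal P(\bv)=\bu^t-\nabla Q_u^t(\bu^t)$.
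So \eqref{eq:impl} says that
\[
h(\bu^t)\le h(\bu)+\langle\nabla Q_u^t(\bu^t),\bu-\bu^t\rangle+\tfrac12\|\bu-\bu^t\|^2\quad\text{for all }\bu .
\]
Hence $0$ is a Fr\'echet subgradient of $h+Q_u^t$ at $\bu^t$.
In case (i) this function is convex, so $\bu^t$ minimizes it.
In case (ii) $Q_u^t$ is $1$-strongly convex, so the last two terms add up to at most $Q_u^t(\bu)-Q_u^t(\bu^t)$, which again gives \eqref{eq:update}.
\end{proof}

\section{Detailed Proofs of Convergence}

\subsection{Proof for Proposition \ref{prop:main}}
\begin{proof}
(\emph{Descent: Eq.~\eqref{eq:descent}})

There is $a>0$ such that, for both blocks and all $t\ge2$,
\begin{equation}\label{eq:model}
Q_u^t(\bu^t)\ge H_u^t(\bu^t)+\big(a+\tfrac{C_u}{2}\big)\|\Delta\bu^t\|^2-\tfrac{C_u}{2}\|\Delta\bu^{t-1}\|^2 .
\end{equation}
For the proximal rule it suffices that $2a\le\zeta_u^t$.
For the prox-linear rule, by the descent lemma, it suffices that $2a\le\gamma_u^t-L_u^t$.
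For the embedded rule it suffices that $2a\le\eta_u-2C_u$, since Criterion \ref{crit} gives
$\langle\e_u^t,\Delta\bu^t\rangle\le\frac{C_u}{2}(\|\Delta\bu^t\|^2+\|\Delta\bu^{t-1}\|^2)$.

By \eqref{eq:update}, $h(\bu^t)+Q_u^t(\bu^t)\le h(\bu^{t-1})+H_u^t(\bu^{t-1})$.
Insert \eqref{eq:model} and add the two blocks.
The term $H(\x^t,\y^{t-1})$ cancels, leaving \eqref{eq:descent}.
In particular $\Psi(\z^t)\le E_t\le E_1<\infty$, so the iterates are bounded.
Let $B$ be a product of two open balls, one for each block, that contains their closure.

\medskip
(\emph{One sweep is one minimization: Eq.~\eqref{eq:sweep}})

Put $R^t(\z)=Q_x^t(\x)+Q_y^t(\y)-H(\z)$.
Then $\Psi+R^t=(f+Q_x^t)(\x)+(g+Q_y^t)(\y)$ is separable, and $\z^t$ minimizes it by \eqref{eq:update}.
Under every rule,
\[
\nabla_{\bu}R^t(\z)=\nabla_{\bu}H(\hat\z)-\nabla_{\bu}H(\z)+\lambda(\bu-\bu^{t-1})-\e_u^t ,
\]
where $\lambda$ is one of the bounded parameters $\zeta_u^t,\gamma_u^t,\eta_u$, and each block of $\hat\z$ is taken from $\z$, $\z^t$ or $\z^{t-1}$.
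For $\z\in B$ we have $\hat\z\in B$, and both $\|\hat\z-\z\|$ and $\|\bu-\bu^{t-1}\|$ are at most $\|\z-\z^t\|+d_t$.
Since $\nabla H$ is Lipschitz on $B$ and $\|\e_u^t\|\le C_ud_{t-1}$, \eqref{eq:sweep} follows.
\end{proof}

\subsection{Proof for Theorem \ref{thm:main}}
\begin{proof}
(\emph{A critical cluster point})

The energy is non-increasing and bounded below.
After subtracting a constant from $\Psi$, we may assume that $E_t\downarrow0$.
Then $d_t\to0$ by \eqref{eq:descent}, and so $\Psi(\z^t)\to0$.
By \eqref{eq:sweep} and the mean value theorem for $R^t$,
\begin{equation}\label{eq:compare}
\Psi(\z^t)\le\Psi(\z)+b\,\|\z-\z^t\|\,(\|\z-\z^t\|+d_t+d_{t-1})\qquad(\z\in B).
\end{equation}
Fix a cluster point $\z^*$ and let $t\to\infty$ along a subsequence converging to it.
Lower semi-continuity and \eqref{eq:compare} give
\[
\Psi(\z^*)\le0\le\Psi(\z)+b\,\|\z-\z^*\|^2\qquad(\z\in B).
\]
Thus $\Psi(\z^*)=0$, and $0\in\partial\Psi(\z^*)$ by Fermat's rule.
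Take $\mu,U,\phi$ from the K{\L} property at $\z^*$, and let $\rho$ be the radius of $U$.

\medskip
(\emph{Total length of the steps that end in $U$})

For $t\ge3$ put $s_t=\sqrt{E_{t-2}-E_t}$, so that $a(d_t^2+d_{t-1}^2)\le s_t^2$.
Then, for some constant $K>0$,
\begin{equation}\label{eq:three}
d_t\le Ks_t,\qquad \dist(0,\partial\Psi(\z^t))\le Ks_t,\qquad \Psi(\z^t)\ge E_{t-2}-\tfrac12K^2s_t^2 .
\end{equation}
The second bound is Fermat's rule applied to \eqref{eq:sweep}.
The third holds because $E_{t-2}-\Psi(\z^t)\le s_t^2+\frac{C_x+C_y}{2}d_t^2$.

Let $T\ge3$ satisfy $E_{T-2}<\mu$, and put $\omega(r)=r^{-1/2}+\phi'(r/2)$.
If $t\ge T$ and $\z^t\in U$, then
\begin{equation}\label{eq:key}
Ks_t\,\omega(r)\ge1\qquad\text{for }0<r\le E_{t-2}.
\end{equation}
Indeed, if $K^2s_t^2\ge r$, the first term of $\omega$ suffices.
Otherwise \eqref{eq:three} gives $r/2<\Psi(\z^t)\le E_t<\mu$.
The K{\L} inequality and concavity then give $1\le Ks_t\,\phi'(\Psi(\z^t))\le Ks_t\,\phi'(r/2)$.

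Integrating \eqref{eq:key} over the interval $(E_t,E_{t-2})$, whose length is $s_t^2$, yields $s_t\le K\int_{E_t}^{E_{t-2}}\omega$; this is trivial if $s_t=0$.
No number lies in more than two of these intervals. Therefore
\begin{equation}\label{eq:length}
\sum_{t\ge T,\ \z^t\in U}d_t\ \le\ 2K^2\int_0^{E_{T-2}}\omega(r)\,dr\ =\ 4K^2\Big(\sqrt{E_{T-2}}+\phi(E_{T-2}/2)\Big).
\end{equation}

(\emph{Cauchy convergence})

Choose $T$ so large that the right side of \eqref{eq:length} is less than $\rho/2$.
Take any $n\ge T$ with $\|\z^n-\z^*\|<\rho/2$.
If $T\le t\le n$ and $\z^t,\dots,\z^n\in U$, then
\[
\|\z^{t-1}-\z^*\|\le d_t+\dots+d_n+\|\z^n-\z^*\|<\rho .
\]
By backward induction, $\z^T,\dots,\z^n\in U$.
Since $n$ can be arbitrarily large, the sum in \eqref{eq:length} runs over all $t\ge T$.
Hence $\sum_td_t<\infty$, and the sequence converges to its cluster point $\z^*$, which is critical.
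\end{proof}

\section{More Results on the Hypotheses}

\subsection{Why the Conventions Are Needed}
In the following three examples the blocks are scalar, $\Psi$ is coercive and semialgebraic, and the $y$-block stays at $0$ under the proximal rule.

\emph{Stationarity cannot replace minimality in \eqref{eq:update}.}
Let $f=g=0$, $H=\frac14x^4-\frac32x^2+y^2$, $\eta_x=1$ and $x^0=1$, so that $\mathcal P(u)=3u-u^3$.
If the embedded solver proposes $v=-x^{t-1}$, then \eqref{eq:impl} returns $x^t=-x^{t-1}$ with zero error.
Criterion \ref{crit} holds, yet $x^t=(-1)^t$ diverges.

\emph{A block cannot switch rules arbitrarily.}
Let $f$ be the indicator function of $\{0,3,5\}$, and let $g=y^2$, $H=x$, $\zeta_x^t=\frac15$, $\eta_x=10$, $C_x=4$.
A proximal step takes $5$ to $0$.
An embedded step with error $20$ then takes $0$ to $3$, and one with error $12$ takes $3$ back to $5$.
Both errors satisfy Criterion \ref{crit}, so the iterates can cycle.

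\emph{The parameters cannot grow freely.}
Let $f=g=0$, $H=\frac12(x^2+y^2)$, $\zeta_x^t=2^t$ and $x^0=1$.
Then $x^t=\prod_{j=1}^t(1+2^{-j})^{-1}$ has a nonzero limit, which is not critical.

\subsection{Theorem \ref{thm:main} without Concavity}
\begin{proof}
Concavity was not used in the first step of the proof of Theorem \ref{thm:main}.
Keep that step and its notation, and shrink $U$ so that $U\subset B$.

\medskip
(\emph{Length of $N$ consecutive steps})

Let $t\ge2$ satisfy $E_t<\mu$, $3\phi(E_t)<\rho/2$ and $\|\z^t-\z^*\|<\rho/2$.
For $N\ge1$ put $\delta_t=\phi(E_t)-\phi(E_{t+N})$.
We claim that, with $K_1$ independent of $t$ and $N$,
\begin{equation}\label{eq:window}
d_{t+1}+\dots+d_{t+N}\le\sqrt{N(E_t-E_{t+N})/a}\le K_1\sqrt N\,(d_t+d_{t-1}+\delta_t).
\end{equation}
The first inequality follows from \eqref{eq:descent} and Cauchy--Schwarz.
The second is trivial if $\delta_t=0$.
If $\delta_t>0$, minimize
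\[
\phi\big(\max\{\Psi(\z),E_{t+N}\}\big)+\frac{\|\z-\z^t\|^2}{9\delta_t}\qquad\text{over }\{\Psi<\mu\}.
\]
The value at $\z^t$ is at most $\phi(E_t)$, so only the compact set $\{\Psi\le E_t\}$ matters.
By lower semi-continuity, the minimum $m\le\phi(E_t)$ is attained at some $\w$.
It follows that $\|\w-\z^t\|\le3\delta_t$, and so $\w\in U$.

Suppose that $\Psi(\w)>E_{t+N}$.
Then $\Psi>E_{t+N}$ near $\w$, and there
$\Psi(\z)\ge\phi^{-1}\big(m-\|\z-\z^t\|^2/(9\delta_t)\big)$, with equality at $\w$.
The right side is $C^1$ near $\w$, so Fermat's rule gives
\[
\phi'(\Psi(\w))\,\dist(0,\partial\Psi(\w))\le\frac{2\|\w-\z^t\|}{9\delta_t}\le\frac23 ,
\]
contrary to the K{\L} inequality.
Thus $\Psi(\w)\le E_{t+N}$.
Now \eqref{eq:compare} at $\z=\w$ gives
$E_t-E_{t+N}\le\frac{C_x+C_y}{2}d_t^2+3b\delta_t(3\delta_t+d_t+d_{t-1})$, which proves \eqref{eq:window}.

\medskip
(\emph{Summation})

Fix $N\ge16K_1^2$ and put $A_T=d_{T-1}+\dots+d_{T+N-1}$, which tends to $0$.
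Choose $T\ge2$ with $E_T<\mu$ and
\[
\|\z^T-\z^*\|+2A_T+(N+3)\phi(E_T)<\rho/2 .
\]
Suppose that $\|\z^t-\z^*\|<\rho/2$ for $T\le t\le n$, and let $S=d_{T-1}+\dots+d_{n+1}$.
Divide \eqref{eq:window} by $N$ and sum over these $t$.
Each $d_j$ with $T+N\le j\le n+1$ occurs $N$ times on the left, and $\sum_{t=T}^n\delta_t\le N\phi(E_T)$. Hence
\[
S-A_T\le\tfrac12S+\tfrac N4\phi(E_T),\qquad\text{that is,}\qquad S\le2A_T+\tfrac N2\phi(E_T).
\]
So $\|\z^{n+1}-\z^*\|<\rho/2$ as well.
By induction the bound on $S$ holds for every $n\ge T$.
The sequence therefore has finite length and converges to the critical point $\z^*$.
\end{proof}

\end{document}
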